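# The Exact Sample Complexity of Attacking Distorted Gradients in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FedPAC framework of Zhang et al. (2023) measures an attacker's cost in samples, assuming that the gradient is a bi-Lipschitz function of the data. We determine how large the cost of recovering the data can be under this assumption. The data are uniform on the sphere in $\mathbb R^n$, and the attacker knows the gradient map only through its values. To identify the client's batch in a large polynomial-size pool, $\Theta(n^{k-1}\log n)$ samples are necessary and sufficient. Here $k$ is an explicit step function of the bi-Lipschitz ratio, the distortion and the batch size, and it takes only odd values. Adaptive queries save at most the logarithm. Without a pool, reconstructing one example to within $\eta$ of the distortion level takes $n^{\Theta(\kappa^2/\eta^2)}$ samples, where $\kappa\ge5$ is the bi-Lipschitz ratio. An undistorted gradient can be inverted to exponential precision with $\exp(O(\sqrt{n\log n}))$ queries.

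**Keywords:** Federated learning, Gradient inversion, Sample complexity, Bi-Lipschitz maps, Spherical harmonics

## 1 Introduction

A client in federated learning protects its data by distorting the gradient that it uploads. Distortion costs utility, so the client needs to know how much work it imposes on an attacker. Zhang et al. (2023) proposed to measure the effort of both sides in samples. Their analysis of the attacker rests on their Assumption 4.1:

$$c_a\|\nabla\mathcal L(\theta,x,Y)-\nabla\mathcal L(\theta,x',Y)\|\le\|x-x'\|\le c_b\|\nabla\mathcal L(\theta,x,Y)-\nabla\mathcal L(\theta,x',Y)\|.\tag{1}$$

Their attacker first recovers the data and then trains a classifier on them. For the second phase, their Theorem 4.2 states that data from a normal Lévy family and distortion $\Delta$ force $\Omega(2^{c_a^2\Delta^2})$ samples. For the first phase, their Theorem 4.1 bounds the leakage but gives no cost, because the attacker's rate of convergence is assumed.

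One might hope that recovering the data can also be made exponentially expensive, at least for a well-chosen loss. We show that this fails on the sphere, the standard normal Lévy family, and we find the best guarantee that is possible. For batch size $m$, put

$$\kappa=\frac{c_b}{c_a},\qquad \tau=m\,c_b^2\Delta^2,\qquad R=\frac{\kappa^2-\tau}{1-\tau},\qquad \Lambda_k=\max_{0\le u\le1}\frac{k(1+u)}{1+u^k}.\tag{2}$$

The range of interest is $\tau<1$. For $\tau>1$, a client whose gradient is $x/c_b$ can almost always upload zero. The thresholds $\Lambda_3=4$, $\Lambda_5\approx7.423$, $\Lambda_7\approx11.022,\dots$ increase, and $\Lambda_k/k\to2$.

Our contributions are the following.

- We give an attack that identifies the batch with $O(m+n^{k-1}\log n)$ samples whenever $k$ is odd and $R<\Lambda_{k+2}$. It works against every loss and every protection mechanism (Theorem 1).
- When $R>\Lambda_k$, we construct a strongly convex loss and a mechanism that force $\Omega(n^{k-1}\log n)$ samples, or $\Omega(n^{k-1})$ adaptive queries (Theorem 3).
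- For reconstruction without side information, we determine the exponent up to a constant factor. We also give a subexponential attack of exponential precision (Theorems 2 and 4).

Section 2 describes the setting and Section 3 reviews earlier work. Section 4 treats the attacker and Section 5 the protector. Section 6 discusses the consequences. The proofs are in the appendices.

## 2 Preliminary

### 2.1 Learning scenario setting

We consider one upload by one client. As in (1), the model $\theta$ and the label are fixed. The batch $\mathbf X=(X_1,\dots,X_m)$ consists of independent uniform points of the unit sphere $\mathbb S\subset\mathbb R^n$.

Put $F(x)=c_b\nabla\mathcal L(\theta,x,Y)$. Then (1) says that $F$ belongs to the class $\mathcal F_\kappa$ of maps $\mathbb S\to\mathbb R^d$, with $d$ arbitrary, that satisfy

$$\|x-x'\|\le\|F(x)-F(x')\|\le\kappa\|x-x'\|.$$

Every such map occurs, up to a known translation, for the strongly convex loss $\frac12\|\theta+F(x)/c_b\|^2$.

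The client uploads its average gradient plus a distortion of norm at most $\Delta$. After multiplication by $c_b\sqrt m$, the upload is

$$U=\frac1{\sqrt m}\sum_{i=1}^mF(X_i)+\xi,\qquad\|\xi\|^2\le\tau.$$

A *protection mechanism* is any rule, possibly random, that chooses such a $\xi$ from $F$ and $\mathbf X$.

### 2.2 Threat model

The attacker sees $U$ and knows $\kappa$, $\tau$ and $m$. It learns about $F$ in one of two ways.

- A *sample* is a pair $(Z,F(Z))$, where $Z$ is uniform and independent of everything else. This models an attacker that learns from auxiliary data.
- A *query* returns $F(x)$ at a point chosen adaptively, after seeing $U$. This models gradient matching. Our query lower bounds also allow a directional derivative of $F$ in place of a value.

The attacker has one of two tasks.

- *Identification.* It holds a pool of $M$ independent batches, and $\mathbf X$ is a uniformly random member of the pool. The client does not see the other members. The attacker must find $\mathbf X$, and may query points of the pool.
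- *Reconstruction.* There is no pool and $m=1$. The attacker outputs $\widehat X$ in the unit ball. Since the diameter is $D=2$, the leakage of Zhang et al., evaluated at this final estimate, is $\epsilon_p=1-\frac12\mathbb E\|\widehat X-X\|$.

The *cost* of a task is the least number of samples or queries with which a single attacker solves it for all $F\in\mathcal F_\kappa$ and all mechanisms. For identification we require success probability $2/3$.

Throughout, $n$ is large and $M\le n^a$ for a fixed $a$. Unless stated otherwise, constants and $o(1)$ terms may depend on the fixed parameters $\kappa,\tau,k,a,\gamma,\eta$. They never depend on $m$, $d$ or $F$.

### 2.3 Main Results

1. **Q:** Can any loss and mechanism with $\tau<1$ make identification superpolynomially expensive?

   **A:** No. Part of the gradient has low degree, and that part is too large to erase. **See Theorem 1 in Section 4.1.**

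2. **Q:** What is the largest cost that can be imposed?

   **A:** It is $\Theta(n^{k-1}\log n)$ samples when $k\ge3$ is odd, $\Lambda_k<R<\Lambda_{k+2}$ and $m\le n^{k-1}$. **See Theorem 3 and Corollary 5 in Section 5.**

3. **Q:** Does the attacker need the pool?

   **A:** Not for a single example. Every fixed accuracy above the distortion level has polynomial cost. **See Theorems 2 and 4 in Sections 4.2 and 5.2.**

## 3 Related Work

### 3.1 Gradient inversion and its cost

Zhu et al. (2019) recover data by gradient matching, and Wu et al. (2023) learn the inverse map from auxiliary samples. Wang et al. (2022) prove reconstruction for particular neural networks. Attackers with a prior over candidate records appear in Balle et al. (2022) and Hayes et al. (2023). Liu et al. (2006) attack unknown isometries, which correspond to $\kappa=1$.

Closest in aim is Zhang et al. (2025), who bound the number of attack iterations in terms of $c_a$, $c_b$ and an assumed convergence constant. That constant hides the dependence on the data dimension, which is what we determine. Mukherjee and Lokam (2023) count repeated releases of a private mechanism. Our attacker sees one release.

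### 3.2 Learning Lipschitz functions

Estimating a low-degree projection is the method of Linial, Mansour and Nisan (1993). Ghorbani et al. (2021) show that kernel methods on the sphere learn one more degree for each factor of $n$ in the sample size. Bizeul and Klartag (2025) find the minimax rate for learning scalar Lipschitz functions under Gaussian measure.

The estimator in Lemma C.1 is the one that they analyze, and our exponent $\kappa^2/\eta^2$ parallels their rate. Their lower bound does not apply to inversion, because a map can be hard to learn and easy to invert, as with $x\mapsto(x,f(x))$.

### 3.3 Embeddings and query lower bounds

Bounding distortion by quadratic inequalities goes back to Linial, London and Rabinovich (1995). On highly symmetric spaces these reduce to inequalities for orthogonal polynomials (Schoenberg, 1942; Vallentin, 2008). Lemma B.1 uses this method with a constraint on the low-degree mass.

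Our construction randomly projects a manifold, as in Baraniuk and Wakin (2009). Truncating an adaptive transcript once its overlap with a planted vector becomes large is an idea used by Simchowitz et al. (2018).

## 4 On the Sample Complexity of the Attacker

### 4.1 Upper Bound for Identification

Let $\psi$ be the part of $F$ in spherical harmonics of degrees $1,\dots,k$, where $k$ is odd. The upper Lipschitz bound limits the mass in high degrees. The lower Lipschitz bound, applied at one particular obtuse angle, demands more mass than those degrees can supply. Together they give

$$\mathbb E\|\psi(X)\|^2\ge\frac{\Lambda_{k+2}-\kappa^2}{\Lambda_{k+2}-1}-o(1).$$

The fraction exceeds $\tau$ exactly when $R<\Lambda_{k+2}$. In that case the upload stays correlated with $\sum_i\psi(X_i)$. Although $\psi$ has order $n^k$ coefficients, concentration of measure lets the attacker estimate this correlation from order $n^{k-1}$ samples. The proof is in Appendix B.

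**Theorem 1 (Upper Bound for Identification).** *Let $\tau<1$ and $\gamma>0$, and let $k\ge1$ be odd with $R<\Lambda_{k+2}$. There is an attacker that uses $O(m+n^{k-1}\log n)$ samples and identifies the batch with probability at least $1-\gamma$, for every $F\in\mathcal F_\kappa$ and every mechanism. Its running time is polynomial in $n,m,d$.*

**Remark:** The term $m$ is spent only on estimating the population gradient $\mathbb EF$. It disappears if the attacker knows that vector.

### 4.2 Upper Bound for Reconstruction

Without a pool, the attacker fits a bi-Lipschitz surrogate to its samples and inverts the surrogate. With queries, it repeats this in smaller and smaller neighborhoods.

The difficulty is that the example need not be a typical point of a neighborhood centered at an earlier estimate. We overcome this by trying subexponentially many random centers. The proof is in Appendix C.

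**Theorem 2 (Upper Bound for Reconstruction).** *Let $m=1$ and $\tau\ge0$. There are attackers with the following guarantees for every $F\in\mathcal F_\kappa$ and every mechanism.*

*(a) For $0<\eta<1$, $n^{C\kappa^2/\eta^2}$ samples give $\mathbb E\|\widehat X-X\|\le\sqrt\tau+\eta$, where $C$ is an absolute constant.*

*(b) $\exp(C_\kappa\sqrt{n\log n})$ queries give $\|\widehat X-X\|\le8\kappa\sqrt\tau+2^{-n}$ with probability $1-o(1)$, where $C_\kappa$ depends only on $\kappa$.*

These two attacks bound the number of evaluations only. We make no claim about their running time.

## 5 On the Best Guarantee for the Protector

### 5.1 Lower Bound for Identification

The extremal gradient has a linear block and a random harmonic block of degree $k$. The mechanism spends its budget on deleting the linear block. What remains looks like independent noise until the attacker has made order $n^{k-1}$ evaluations. The proof is in Appendix D.

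**Theorem 3 (Lower Bound for Identification).** *Let $\tau<1$ and $\gamma>0$, and let $k\ge3$ be odd with $R>\Lambda_k$. There are $c>0$, a mechanism, and a distribution over mean-zero maps $F\in\mathcal F_\kappa$ with $d=O(n)$, such that the following hold for every $m$.*

*(a) If $M\ge n^{k+2}$, every attacker with at most $cn^{k-1}$ queries identifies the batch with probability at most $\gamma$.*

*(b) The same holds for attackers with at most $cn^{k-1}\log n$ samples.*

*(c) Without a pool, the batch and the entire view of an attacker with at most $cn^{k-1}$ queries are within total variation distance $\gamma$ of being independent.*

### 5.2 Lower Bound for Reconstruction

Hiding only a small block of coordinates allows a harmonic block of smaller amplitude, and therefore of higher degree. The proof is in Appendix E.

**Theorem 4 (Lower Bound for Reconstruction).** *Let $m=1$, $\tau=0$, $\kappa\ge5$ and $0<\eta\le1/8$. There is a distribution over $\mathcal F_\kappa$ under which $\mathbb E\|\widehat X-X\|\le\eta$ requires $\Omega(n^{\lfloor\kappa^2/(50\eta^2)\rfloor-1})$ samples.*

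### 5.3 Trade-off Between Distortion, Batch Size and Attack Cost

Theorems 1 and 3 match.

**Corollary 5 (Exact Cost).** *Let $k\ge3$ be odd, $\tau<1$, $\Lambda_k<R<\Lambda_{k+2}$, $m\le n^{k-1}$ and $M\ge n^{k+2}$. Identification costs $\Theta(n^{k-1}\log n)$ samples. Its query cost is $\Omega(n^{k-1})$ and $O(n^{k-1}\log n)$.*

Solving $R=\Lambda_k$ for $\Delta$ gives the price of each exponent.

**Corollary 6 (Optimal Distortion).** *Let $\kappa>1$, let $k\ge3$ be odd, let $M\ge n^{k+2}$, and put*

$$\Delta_k=\frac1{c_b\sqrt m}\sqrt{\frac{\max\{\Lambda_k-\kappa^2,0\}}{\Lambda_k-1}}.$$

*If $\Delta<\Delta_k$, then $O(m+n^{k-3}\log n)$ samples identify the batch for every loss and mechanism. If $\Delta>\Delta_k$, identification costs $\Omega(n^{k-1})$ queries.*

## 6 Discussions

**Implications for the exponential bound.** For data of radius $r$, our results hold with $\tau=mc_b^2\Delta^2/r^2$. Take $m=1$ and coordinates of unit variance, so that $r=\sqrt n$. The bound $2^{c_a^2\Delta^2}$ of Zhang et al. then equals $2^{\tau n/\kappa^2}$, while Theorems 1 and 2(a) use polynomially many samples. This does not contradict their theorem, which concerns the adversarial risk of a classifier. It shows that their theorem has no analogue for recovering the data.

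**Implications for the leakage bound.** Their Theorem 4.1 subtracts $c_a\Delta/(2D)$ from the leakage. Theorem 2(a) gives $\epsilon_p\ge1-(c_b\Delta+\eta)/D$ for a single example. So restricting the attacker to $n^b$ samples can add at most $O(\kappa/\sqrt b)$ to the error $c_b\Delta$. Theorem 4 shows that this order is attained.

**Implications for designing a mechanism.** Extra distortion raises the best attainable exponent only when it crosses a threshold. For $\kappa=1.5$ and bounded $m$, the costs are as follows, with thresholds rounded.

| $\tau$ | below 0.583 | 0.583–0.805 | 0.805–0.875 | 0.875–0.909 |
|---|---|---|---|---|
| Samples | $O(\log n)$ | $\Theta(n^2\log n)$ | $\Theta(n^4\log n)$ | $\Theta(n^6\log n)$ |

The exponent rises by two because, in the inequality behind Lemma B.1, each even degree ties exactly with the next odd degree.

**Scope.** The attacks apply to every loss satisfying (1). The lower bounds use specially constructed losses, and they give no protection against a server that reads the full description of $F$.

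## 7 Conclusion and Future Work

Under the bi-Lipschitz assumption of FedPAC, identifying spherical data has polynomial cost for every $\tau<1$. We have found its exponent except at the thresholds $R=\Lambda_k$. The behavior at those thresholds remains open, as does the logarithmic gap for adaptive identification.

The largest remaining gap is for adaptive reconstruction to high precision. For $\kappa>2$, its cost lies between $n^{\Omega(\kappa^2)}$, by Theorem 3(c), and $\exp(O(\sqrt{n\log n}))$.

## Appendix A. Notations and Standard Facts

| Notation | Meaning |
|---|---|
| $\lVert H\rVert_q$ | $L^q$ norm under the uniform measure on $\mathbb S$ |
| $N_j$ | dimension of the degree-$j$ harmonics; $N_j\sim n^j/j!$ for fixed $j$ |
| $P_j$ | Gegenbauer polynomial for $\mathbb S$, with $P_j(1)=1$ |
| $F_j$, $w_j$ | degree-$j$ component of $F$, and $\lVert F_j\rVert_2^2$ |
| $q_j(t)$ | $1+t+\dots+t^{j-1}$ |
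| $S_H(\mathbf x)$ | $m^{-1/2}\sum_i(H(x_i)-\mathbb EH)$ |

We use the following facts. For the harmonic analysis, see Atkinson and Han (2012).

**(F1)** An orthonormal basis $(Y_i)$ of the degree-$j$ harmonics satisfies $\sum_iY_i(x)Y_i(x')=N_jP_j(\langle x,x'\rangle)$. Let $T_tH(x)$ be the average of $H$ over $\{x':\langle x,x'\rangle=t\}$. Then $T_t$ multiplies degree $j$ by $P_j(t)$. It does not increase Lipschitz constants, since the plane rotation taking $x$ to $y$ moves no unit vector by more than $\|x-y\|$.

**(F2)** Laplace's formula states that $P_j(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\omega)^j$, where $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. Hence $|P_j(t)-t^j|\le\min\{2,j/\sqrt{n-1}\}$ on $[-1,1]$.

**(F3)** A $\kappa$-Lipschitz map satisfies $\sum_jj(j+n-2)w_j=\mathbb E\|\nabla F\|_{\rm HS}^2\le(n-1)\kappa^2$. Hence $\sum_jjw_j\le\kappa^2$. A scalar $L$-Lipschitz function $f$ satisfies $\|f-\mathbb Ef\|_4\le CL/\sqrt n$, by Lévy's inequality.

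**(F4)** For $q\ge2$, a degree-$j$ harmonic satisfies $\|Y\|_q\le(q-1)^{j/2}\|Y\|_2$ (Beckner, 1992). Hence $\|f\|_q\le C_{k,q}\|f\|_2$ for polynomials of degree at most $k$. The first inequality also holds for Hermite polynomials under Gaussian measure.

## Appendix B. Analysis for Theorem 1

Put

$$\psi=F_1+\dots+F_k,\qquad w=\|\psi\|_2^2,\qquad\tau^*=\frac{\Lambda_{k+2}-\kappa^2}{\Lambda_{k+2}-1}.$$

The hypothesis $R<\Lambda_{k+2}$ is equivalent to $\tau<\tau^*$.

**Lemma B.1.** *Every $F\in\mathcal F_\kappa$ has $w\ge\tau^*-O(n^{-1/2})$.*

*Proof.* Write $\ell=k+2$ and $\Lambda=\Lambda_\ell$. The function $\ell(1+u)/(1+u^\ell)$ equals $\ell$ at both endpoints of $[0,1]$ and is larger inside. Its maximizer $u$ therefore satisfies $1+u^\ell=\ell u^{\ell-1}(1+u)$. Consequently

$$\Lambda=u^{1-\ell},\qquad1-u^{\ell-1}=(\ell-1)u^{\ell-1}(1+u).\tag{3}$$

We claim that for all $j\ge1$,

$$\Lambda q_j(-u)-j\le(\Lambda-1)\mathbf 1\{j\le k\}.\tag{4}$$

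Note that $q_j(-u)=(1-(-u)^j)/(1+u)$. There are three cases.

- For $j\le k$, use $q_j(-u)\le1$ and $j\ge1$.
- For the even degree $j=\ell-1$, (3) gives $\Lambda q_j(-u)=j$.
- For $j\ge\ell$, we have $\Lambda q_j(-u)\le\Lambda(1+u^\ell)/(1+u)=\ell\le j$.

Let $(X,X')$ be a uniform pair with inner product $-u$. By (F1) and the lower Lipschitz bound,

$$2\sum_{j\ge1}w_j(1-P_j(-u))=\mathbb E\|F(X)-F(X')\|^2\ge2(1+u).$$

With (F2) and (F3), this gives $\sum_{j\ge1}w_jq_j(-u)\ge1-\kappa^2/\sqrt{n-1}$. Multiply (4) by $w_j$, sum over $j$, and use (F3) again. The result is $(\Lambda-1)w\ge\Lambda-\kappa^2-O(n^{-1/2})$. ∎

The map $\psi$ need not have a bounded Lipschitz constant, so its concentration requires an argument.

**Lemma B.2.** *Both $\langle S_F(\mathbf X),S_\psi(\mathbf X)\rangle-w$ and $\|S_\psi(\mathbf X)\|^2-w$ tend to zero in $L^1$, uniformly in $F$ and $m$.*

*Proof.* We may assume $\mathbb EF=0$. First let $H,H'$ be mean-zero $L$-Lipschitz maps, so that both are bounded by $2L$. Then

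$$\langle S_H,S_{H'}\rangle=\frac1m\sum_i\langle H(X_i),H'(X_i)\rangle+\frac1m\sum_{i\ne l}\langle H(X_i),H'(X_l)\rangle.$$

By (F3), each summand has variance $O(L^4/n)$. The diagonal terms are independent. The off-diagonal terms are centered, and those from different unordered pairs are uncorrelated. Thus

$$\mathbb E\big|\langle S_H,S_{H'}\rangle-\langle H,H'\rangle_{L^2}\big|=O(L^2/\sqrt n).\tag{5}$$

Next we approximate $\psi$ by a Lipschitz map. For $0<h<1/k$, solve the Vandermonde system $\sum_{i=1}^ka_i(ih)^j=1$ for $1\le j\le k$. The solution has $\sum_i|a_i|\le Ch^{-k}$. Hence $|\sum_ia_i(ih)^j|\le Ch$ for every $j>k$.

By (F1), the map $H=\sum_ia_iT_{ih}F$ has mean zero and is $Ch^{-k}$-Lipschitz. By (F2) and (F3),

$$\|H-\psi\|_2\le Ch+\sum_i|a_i|\Big(\sum_jw_j\,|P_j(ih)-(ih)^j|^2\Big)^{1/2}\le Ch+Ch^{-k}n^{-1/4}.$$

Apply (5) to the pairs $(F,H)$ and $(H,H)$. We have $\mathbb E\|S_H-S_\psi\|^2=\|H-\psi\|_2^2$ and $\langle F,\psi\rangle_{L^2}=w$. By Cauchy–Schwarz, both quantities in the lemma have $L^1$ norm at most $Ch+o(1)$ for each fixed $h$. Let $h\to0$. ∎

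*Proof of Theorem 1.* Put $g=(\sqrt{\tau^*}-\sqrt\tau)/2$ and $b=g\sqrt{\tau^*}/5$. Both are positive constants.

**Centering.** The attacker averages $Cm$ sample values to obtain $\widehat F_0$, and sets

$$V=U-\sqrt m\,\widehat F_0=S_F(\mathbf X)+\xi+\zeta.$$

Here $\mathbb E\|\zeta\|^2\le\kappa^2/C$ and $\mathbb E\|S_F(\mathbf X)\|^2\le\kappa^2$. For large $C$, with probability at least $1-\gamma/4$ we have $\|\zeta\|\le g$ and $\|V\|=O(1)$. We work on this event.

Define the score of a batch by $\mathrm{sc}(\mathbf x)=\langle V,S_\psi(\mathbf x)\rangle$.

**The true batch has a high score.** By Lemmas B.1 and B.2, except with probability $o(1)$,

$$\mathrm{sc}(\mathbf X)\ge w-(\sqrt\tau+g)\sqrt w-o(1)\ge g\sqrt{\tau^*}-o(1)\ge4b.$$

**The other batches have low scores.** They are independent of $V$, so fix $V$. The function $f=\langle V,F\rangle$ is $O(1)$-Lipschitz. By (F3), its projection $\langle V,\psi\rangle$ has $L^2$ norm $O(n^{-1/2})$.

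Take $q=2a+2$. By (F4) and the Marcinkiewicz–Zygmund inequality, the score of an independent batch has $L^q$ norm $O(n^{-1/2})$. So the probability that some other batch scores above $b$ is $O(Mn^{-q/2})=O(1/n)$.

**Estimating the scores.** For a batch $\mathbf x$, put

$$K_{\mathbf x}(z)=\frac1{\sqrt m}\sum_{i=1}^m\sum_{j=1}^kN_jP_j(\langle z,x_i\rangle).$$

By (F1), $\|K_{\mathbf x}\|_2^2=\frac1m\sum_{i,l}\sum_{j=1}^kN_jP_j(\langle x_i,x_l\rangle)$. The attacker can compute this number, and its mean over a random batch is $\sum_{j=1}^kN_j=O(n^k)$. The attacker discards every batch for which it exceeds $4/\gamma$ times that mean. The true batch survives with probability at least $1-\gamma/4$.

For two fresh samples $Z,Z'$, the variable $(f(Z)-f(Z'))K_{\mathbf x}(Z)$ has mean $\mathrm{sc}(\mathbf x)$, by (F1). For a surviving batch, (F3) and (F4) bound its second moment by

$$4\|f-\mathbb Ef\|_4^2\,\|K_{\mathbf x}\|_4^2=O(n^{-1}\cdot n^k).$$

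An average over $Cn^{k-1}$ pairs is therefore within $b$ of the score with probability at least $3/4$. The attacker takes the median of $C\log n$ such averages, using the same samples for all batches. By a Chernoff bound and a union bound, all surviving scores are estimated to within $b$ with probability $1-o(1)$.

The true batch then has estimate at least $3b$, and every other batch has estimate at most $2b$. The attacker outputs the maximizer. The total failure probability is at most $\gamma/2+o(1)$. ∎

## Appendix C. Analysis for Theorem 2

Use one sample $x_0$ to translate $F$ and $U$ so that $F(x_0)=0$. Let $\mathcal K$ be the set of maps in $\mathcal F_\kappa$ with the given $d$ that vanish at $x_0$. It is compact, by Arzelà–Ascoli.

Extend each $H\in\mathcal K$ to $\mathbb R^n$ by

$$\widetilde H(u)=\min\{2\|u\|,1\}\,H(u/\|u\|),\qquad\widetilde H(0)=0.$$

Since $\|H\|\le2\kappa$, the radial derivative is at most $4\kappa$ and tangential derivatives are at most $2\kappa$. So $\widetilde H$ is $5\kappa$-Lipschitz. One value of $\widetilde F$ costs one query. Write $\mu_{z,\sigma}=\mathcal N(z,\sigma^2I/n)$.

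**Lemma C.1.** *Let $\ell\ge1$ be an integer. From $\widetilde F(z)$ and the values of $\widetilde F$ at $s=2\ell(3n+3)^\ell$ independent points drawn from $\mu_{z,\sigma}$, one can find $H\in\mathcal K$ with*

$$\mathbb E\|\widetilde H-\widetilde F\|^2_{L^2(\mu_{z,\sigma})}\le200\kappa^2\sigma^2/\ell.$$

*Proof.* Let $h(g)=\widetilde F(z+\sigma g/\sqrt n)-\widetilde F(z)$ for a standard Gaussian $g$, and put $B=25\kappa^2\sigma^2$. Then $\mathbb E\|\nabla h\|_{\rm HS}^2\le B$. So the Hermite components of $h$ above degree $\ell$ have total squared norm at most $B/\ell$.

At most $(n+1)^\ell$ coefficients remain. Estimate each by an empirical mean. Since $\mathbb E\|h\|^4\le3B^2$, Cauchy–Schwarz and (F4) bound each mean squared error by $\sqrt3\,B\,3^\ell/s$. These errors sum to at most $B/\ell$.

We thus have an estimate of $\widetilde F$ with expected squared error at most $2B/\ell$. Choose $H\in\mathcal K$ whose extension is closest to it. This at most doubles the $L^2$ error. ∎

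*Proof of Theorem 2(a).* Apply the lemma with $z=0$, $\sigma=1$ and $\ell=\lceil400\kappa^2/\eta^2\rceil$. The directions of the points are uniform, so samples suffice.

A point drawn from $\mu_{0,1}$ has norm at least $1/2$ with probability at least $1/2$, independently of its direction. Hence $\mathbb E\|H-F\|_2^2\le400\kappa^2/\ell\le\eta^2$.

By Kirszbraun's theorem, $H^{-1}$ extends to a $1$-Lipschitz map on $\mathbb R^d$. Let $\widehat X$ be its value at $U$, projected onto the unit ball. Then

$$\|\widehat X-X\|\le\|U-H(X)\|\le\sqrt\tau+\|F(X)-H(X)\|.$$

Take expectations, using that $H$ is independent of $X$. ∎

*Proof of Theorem 2(b).* The attacker draws an independent radius $\varrho$ such that $W=\varrho X$ has law $\mu_{0,1}$. With probability $1-o(1)$, $\varrho\in[1/2,2]$. Put

$$\Gamma=(n/\log n)^{1/4},\qquad\ell=\lceil(120\kappa^2\Gamma)^2\rceil.$$

**Trials.** A *trial* with center $z$ and scale $\sigma$ obtains $H$ from Lemma C.1. It then finds a point $\hat x\in\mathbb S$ minimizing $\|H(\hat x)-U\|$, and queries $F(\hat x)$. Call the trial *accurate* if

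$$\|\widetilde H(W)-\widetilde F(W)\|\le\varepsilon,\qquad\text{where }\varepsilon=\frac{\sigma}{2\kappa\Gamma}.$$

For $\varrho\ge1/2$, an accurate trial has $\|\hat x-X\|\le2\|H(X)-U\|\le2(\varepsilon+\sqrt\tau)$. Its residual $\|F(\hat x)-U\|$ is thus at most $2\kappa(\varepsilon+\sqrt\tau)+\sqrt\tau$.

The distance from any point to $X$ is at most its residual plus $\sqrt\tau$. So if one of several trials is accurate, the point with the least residual satisfies

$$\|\hat x-X\|\le\sigma/\Gamma+4\kappa\sqrt\tau.\tag{6}$$

**Ideal centers.** Suppose first that

$$z\sim\mathcal N\big((1-\sigma^2)W,\ \sigma^2(1-\sigma^2)I/n\big).\tag{7}$$

Then $W$ has conditional law $\mu_{z,\sigma}$ given $(z,H)$. Let $\mathcal E$ be the event that $\|\widetilde H-\widetilde F\|_{L^2(\mu_{z,\sigma})}\le\varepsilon/2$. Since $\varepsilon/2\ge30\kappa\sigma/\sqrt\ell$, Lemma C.1 and Markov's inequality give $\Pr(\mathcal E\mid z,W)\ge3/4$.

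The function $\|\widetilde H-\widetilde F\|$ is $10\kappa$-Lipschitz. By Gaussian concentration, the probability that $\mathcal E$ holds and the trial is inaccurate is at most $e^{-c_\kappa n/\Gamma^2}$.

By Markov's inequality, outside a set of $W$ of probability $4e^{-c_\kappa n/\Gamma^2}$, the trial is accurate with conditional probability at least $1/2$. With probability $1-o(1)$, this holds at all the scales $\sigma_i=2^{-i}$ for $0\le i\le n$. Fix such a $W$ with $\varrho\in[1/2,2]$, and fix $U$.

**The attack.** Stage $i$ runs $\lceil4ne^{64n/\Gamma^2}\rceil$ independent trials at scale $\sigma_i$, and keeps the point $\hat x_i$ with the least residual. Stage $0$ uses $z=0$, which agrees with (7). Later stages draw $z$ from (7) with $\varrho\hat x_{i-1}$ in place of $W$. The attack stops after stage $i$ if $\sigma_i/\Gamma\le4\kappa\sqrt\tau$ or $i=n$.

Suppose that stage $i-1$ achieved (6) and did not stop. Then $\|\varrho\hat x_{i-1}-W\|\le8\sigma_i/\Gamma$. So the density of the ideal center with respect to the actual center has second moment at most $e^{64n/\Gamma^2}$. By Cauchy–Schwarz, each actual trial is accurate with probability at least $\frac14e^{-64n/\Gamma^2}$.

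Each stage therefore achieves (6) except with probability $e^{-n}$. At the final stage, (6) is at most $8\kappa\sqrt\tau+2^{-n}$. The number of queries is $\exp(O(n/\Gamma^2+\ell\log n))\le\exp(C_\kappa\sqrt{n\log n})$. ∎

## Appendix D. Analysis for Theorem 3

Put $N=N_k$ and $\phi=N^{-1/2}(Y_1,\dots,Y_N)$, where $(Y_i)$ is an orthonormal basis of the degree-$k$ harmonics. Then

$$\langle\phi(x),\phi(x')\rangle=P_k(\langle x,x'\rangle),\qquad\mathbb E\phi=0,\qquad\mathbb E\phi\phi^\top=I/N.$$

Let $A$ be a $p\times N$ matrix with independent $\mathcal N(0,1/p)$ entries. The next two lemmas do not require $k$ to be odd.

**Lemma D.1.** *For fixed $k,\varepsilon,\gamma$ there is $C$ such that, with $p=\lceil Cn\rceil$, the following holds with probability at least $1-\gamma$. For all $x\ne x'$,*

$$\left|\frac{\|A\phi(x)-A\phi(x')\|^2}{\|x-x'\|^2}-q_k(\langle x,x'\rangle)\right|\le\varepsilon.$$

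*Proof.* Let $\mathcal V$ be the set of vectors $v=(\phi(x)-\phi(x'))/\|x-x'\|$. With $t=\langle x,x'\rangle$, we have $\|v\|^2=(1-P_k(t))/(1-t)$. By (F2), the coefficients of $P_k$ converge to those of $t^k$. So this quotient converges uniformly to $q_k(t)$.

The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) states that

$$\mathbb E\sup_{v\in\mathcal V}\big|\|Av\|-\|v\|\big|\le\frac{C_0}{\sqrt p}\,\mathbb E\sup_{v\in\mathcal V}|\langle g,v\rangle|,$$

where $g$ is standard Gaussian and $C_0$ is absolute. By Markov's inequality, it suffices to show that the last expectation is $O(\sqrt n)$.

Each degree-$k$ harmonic has the form $Y(x)=\langle T,x^{\otimes k}\rangle$ with $T$ symmetric and traceless. Computing its Gaussian second moment gives $k!\|T\|^2=n(n+2)\cdots(n+2k-2)\|Y\|_2^2$. Hence $\phi(x)=\mathsf Lx^{\otimes k}$ for a linear map $\mathsf L$ of norm $1+o(1)$.

By telescoping, $(x^{\otimes k}-x'^{\otimes k})/\|x-x'\|$ is a sum of $k$ tensor products of unit vectors. The covariance of $\mathsf L^\top g$ is at most $\|\mathsf L\|^2I$. So the expectation is at most

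$$k\|\mathsf L\|\ \mathbb E\sup_{u_1,\dots,u_k\in\mathbb S}\langle G,u_1\otimes\dots\otimes u_k\rangle,$$

where $G$ is a standard Gaussian tensor. Restricting each $u_i$ to a $1/(2k)$-net loses a factor of at most $2$ and leaves $e^{O(n)}$ tuples. The expectation is therefore $O(\sqrt n)$. ∎

**Lemma D.2.** *Let $p\ge16$, $0<\gamma<1$, $\Phi\in\mathbb R^N$ and $\nu=\|\Phi\|^2$. A deterministic algorithm receives $Z_0=\sqrt pA\Phi$. It then adaptively chooses orthonormal vectors $v_1,\dots,v_s$ and receives $Z_t=\sqrt pAv_t$. Let $\mathbb P_\Phi$ be the law of $(Z_0,\dots,Z_s)$, and let $\mathbb Q$ make these vectors independent standard Gaussians. Then*

$$\mathrm{TV}(\mathbb P_\Phi,\mathbb Q)\le2\gamma+\sqrt p\,|\nu-1|+\frac{12p}{\gamma^3}\,\mathbb E_{\mathbb Q}\sum_{t=1}^s\langle v_t,\Phi\rangle^2.$$

*Proof.* We may assume $|\nu-1|\le1/4$, since otherwise the bound exceeds $1$. Put $r=\gamma^3/(12p)$, $B=2/\gamma$, and

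$$a_t=\langle v_t,\Phi\rangle,\qquad\rho_t=\sum_{i=1}^ta_i^2,\qquad W_t=Z_0-\sum_{i=1}^ta_iZ_i.$$

Given the past, $A$ is still a fresh Gaussian matrix on the orthogonal complement of $\Phi,v_1,\dots,v_{t-1}$. So under $\mathbb P_\Phi$, as long as $\rho_{t-1}<\nu$, the conditional law of $Z_t$ is

$$\mathcal N\Big(\frac{a_tW_{t-1}}{\nu-\rho_{t-1}},\ \Big(1-\frac{a_t^2}{\nu-\rho_{t-1}}\Big)I\Big).$$

Say that an *alarm* occurs at step $t$ if $\rho_t>r$ or $\|W_{t-1}\|^2>Bp$. This is determined before $Z_t$ is drawn. Let $\mathbb P'$ follow $\mathbb P_\Phi$ until the first alarm, and return fresh standard Gaussians from that step on.

For $|\lambda|\le1/2$, we have

$$\mathrm{KL}\big(\mathcal N(y,(1-\lambda)I_p)\,\|\,\mathcal N(0,I_p)\big)\le\tfrac12\|y\|^2+\tfrac p2\lambda^2.\tag{8}$$

Before an alarm, $\nu-\rho_{t-1}\ge1/2$ and $a_t^2\le1/4$. So step $t$ contributes at most $3Bpa_t^2$ to the divergence. The chain rule gives

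$$\mathrm{KL}(\mathbb P'\|\mathbb Q)\le\tfrac p2(\nu-1)^2+3Bpr=\tfrac p2(\nu-1)^2+\tfrac12\gamma^2.$$

By Pinsker's inequality, $2\,\mathrm{TV}(\mathbb P',\mathbb Q)\le\sqrt p\,|\nu-1|+\gamma$.

Under $\mathbb Q$, the process $Z_0-\sum_{i=1}^ta_i\mathbf 1\{\rho_i\le r\}Z_i$ is a martingale with second moment at most $2p$. Doob's and Markov's inequalities give $\mathbb Q(\text{alarm})\le\gamma+\mathbb E_{\mathbb Q}\rho_s/r$. Finally,

$$\mathrm{TV}(\mathbb P_\Phi,\mathbb Q)\le\mathbb P'(\text{alarm})+\mathrm{TV}(\mathbb P',\mathbb Q)\le\mathbb Q(\text{alarm})+2\,\mathrm{TV}(\mathbb P',\mathbb Q).\qquad∎$$

*Proof of Theorem 3.* We prove each claim with $4\gamma+o(1)$ in place of $\gamma$, which suffices.

**The map.** The hypothesis $R>\Lambda_k$ says that $\tau+(1-\tau)\Lambda_k<\kappa^2$. For small $\varepsilon>0$, set

$$\alpha^2=(1-\varepsilon)\tau,\qquad\beta^2=\frac{1-\alpha^2}{k/\Lambda_k-\varepsilon},\qquad F(x)=(\alpha x,\ \beta A\phi(x)).$$

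Choose $\varepsilon$ so that $\alpha^2+\beta^2(k+\varepsilon)\le\kappa^2$. Since $k$ is odd, (2) gives $k/\Lambda_k\le q_k\le k$ on $[-1,1]$. Thus $F\in\mathcal F_\kappa$ on the event of Lemma D.1.

We draw $A$ conditioned on this event. Removing the conditioning changes the experiment by at most $\gamma$ in total variation, so we analyze an unconditioned $A$.

**The mechanism.** The client deletes the first block of the upload if the budget allows it, and otherwise does nothing. The variable $\|m^{-1/2}\sum_iX_i\|^2$ has mean $1$ and variance at most $2/n$. So deletion fails with probability $O(1/n)$.

Up to this error, the upload is equivalent to $A\Phi$, where $\Phi=m^{-1/2}\sum_i\phi(X_i)$. Expanding the sums gives

$$\mathbb E\Phi\Phi^\top=I/N,\qquad\mathbb E(\|\Phi\|^2-1)^2\le2/N.\tag{9}$$

Each value or directional derivative of $F$ is determined by one product $Av$. By Gram–Schmidt, we may assume that the attacker chooses orthonormal vectors. Once its coins and the pool are fixed, Lemma D.2 applies. By (9), the middle term of that lemma has mean at most $\sqrt{2p/N}=o(1)$.

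**Part (c).** Under $\mathbb Q$, the queries are independent of $\Phi$. So the last term of the lemma has mean $12ps/(\gamma^3N)$. Since $p=O(n)$ and $N\sim n^k/k!$, this is at most $\gamma$ when $s\le cn^{k-1}$ and $c$ is small.

**Part (a).** Let $\Phi_1,\dots,\Phi_M$ be the vectors of the batches in the pool, and put $\Sigma=\frac1M\sum_J\Phi_J\Phi_J^\top$. By (9), $\mathbb E\|\Sigma-I/N\|_{\rm HS}^2\le2/M$. For any orthonormal $v_1,\dots,v_s$, even if they depend on the pool,

$$\frac1M\sum_J\sum_t\langle v_t,\Phi_J\rangle^2\le\frac sN+\sqrt s\,\|\Sigma-I/N\|_{\rm HS}.$$

Under $\mathbb Q$, the queries do not depend on the true index $J$. So the last term of the lemma has mean at most $\gamma+O(n\sqrt{s/M})$. This is $\gamma+o(1)$, because $M\ge n^{k+2}$. Under $\mathbb Q$ the attacker succeeds with probability $1/M$, and (a) follows.

**Part (b).** Let $s\le cn^{k-1}\log n$. The span of the sampled vectors $\phi(Z)$ is independent of the pool. Let $\rho_J$ be the squared norm of the projection of $\Phi_J$ onto this span, and put $\nu_J=\|\Phi_J\|^2$.

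Call $J$ *regular* if $\rho_J\le s/(\gamma N)$ and $|\nu_J-1|\le1/p$. By (9), the true index is irregular with probability at most $\gamma+2p^2/N=\gamma+o(1)$.

Given the sample values, $Z_0$ is Gaussian with covariance $(\nu_J-\rho_J)I$. Its mean has expected squared norm $p\rho_J$. For regular $J$ and small $c$, (8) gives

$$\mathrm{KL}(\mathbb P_{\Phi_J}\|\mathbb Q)\le\frac{ps}{2\gamma N}+o(1)\le\gamma\log M.$$

Replace $\mathbb P_{\Phi_J}$ by $\mathbb Q$ for each irregular $J$, at a cost of $\gamma+o(1)$. Fano's inequality then bounds the success probability by $\gamma+\log2/\log M$. ∎

## Appendix E. Analysis for Theorem 4

*Proof.* Put $k=\lfloor\kappa^2/(50\eta^2)\rfloor$, so that $\eta^2k\ge0.48$. Write $x=(x_{(1)},x_{(2)})$, where $x_{(1)}$ has $\lfloor3\eta^2n\rfloor$ coordinates. Let $\Pi$ be the nearest-point projection onto the convex set $\{x:\|x_{(1)}\|\le2\eta,\ x_{(2)}=0\}$.

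Draw $A$ conditioned on the event of Lemma D.1, with $\varepsilon=0.1$ and $\gamma=\eta/16$. Define

$$F(x)=\big(2(x-\Pi x),\ 6\eta A\phi(x)\big).$$

**The map is bi-Lipschitz.** The map $x\mapsto x-\Pi x$ is $1$-Lipschitz, and $q_k\le k$. So the squared Lipschitz constant of $F$ is at most $4+36\eta^2(k+0.1)\le\kappa^2$.

If $\|x-x'\|\ge8\eta$, the first blocks are at distance at least $2(\|x-x'\|-4\eta)\ge\|x-x'\|$. Otherwise $t=\langle x,x'\rangle\ge1-32\eta^2\ge1/2$. Since $q_k$ increases on $[0,1]$,

$$q_k(t)\ge\frac{1-e^{-32\eta^2k}}{32\eta^2}\ge\frac1{33\eta^2}.$$

Then $36\eta^2(q_k(t)-0.1)\ge1$, so the second blocks are at distance at least $\|x-x'\|$. Hence $F\in\mathcal F_\kappa$.

**The coordinates $X_{(1)}$ are hidden.** Apply Lemma D.2 with $\Phi=\phi(X)$. The sampled points are independent of $X$, so the sum in that lemma has mean at most $s/N$.

Let $s\le cn^{k-1}$ with $c$ small. The experiment is then within total variation $4\gamma$ of one in which the samples and the second block of the upload are jointly independent of $X$.

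In that experiment, on the event $\|X_{(1)}\|\le2\eta$, the attacker's view depends on $X$ only through $X_{(2)}$. By the symmetry $X_{(1)}\mapsto-X_{(1)}$ and the triangle inequality, the expected error there is at least

$$\mathbb E\big[\|X_{(1)}\|\,\mathbf 1\{\|X_{(1)}\|\le2\eta\}\big]=\sqrt3\,\eta-o(1).$$

The error never exceeds $2$. So in the real experiment its expectation is at least $\sqrt3\,\eta-8\gamma-o(1)>\eta$. ∎
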